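# Gaussian Channel Noise Makes Distributed SGD with a Fixed Sensing Matrix Logarithmically Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed stochastic optimization in which the server receives each stochastic gradient through one fixed sensing matrix with fewer rows than columns, followed by i.i.d. Gaussian channel noise. We assume that every stochastic gradient is exactly $K$-sparse, although its mean may be dense, and that any $2K$ columns of the matrix are linearly independent. Without channel noise, compression is then lossless and SGD keeps its $T^{-1/2}$ rate. We prove that at every positive noise level, with all other parameters fixed, the minimax error after $T$ rounds is $\Theta(1/\sqrt{\log T})$ for smooth convex objectives. The minimax squared gradient norm for smooth nonconvex objectives is $\Theta(1/\log T)$. The lower bound holds for every server algorithm, already for $K=1$. It extends to adaptively chosen matrices whose rows span at most half of the space. The upper bound is attained by a deconvolution decoder that knows the noise level.

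## 1 Introduction

Sparse gradients are a natural target for communication savings in large-scale learning. A linear compressor is especially convenient, since it commutes with aggregation and lets the devices remain stateless. Count sketches [2] and compressed sensing [1, 3] have both been used in this way, including over noisy wireless links [1, 3, 4].

Tang, Ramanathan, Zhang and Li [1] use a single sensing matrix in all rounds, with sparse recovery and error feedback at the server. They state an $O(T^{-1/2})$ guarantee in which channel noise contributes only $O(1/T)$.[^1] The guarantee requires an internal variable $p(t)$, the gradient step plus the accumulated error, to stay approximately sparse. Their experiments suggest that this condition fails while the algorithm still performs well. They leave open whether sparsity of the stochastic gradient itself is enough [1, Remark 1].

Existing lower bounds for compressed optimization fall into two groups. The first concerns unbiased or contractive compressors [5, 6]. The second concerns coding over a Gaussian channel. There, Jha, Mayekar and Tyagi [7] show that linear codes slow convex optimization by a factor $\sqrt{d(1+1/\mathrm{SNR})}$ in dimension $d$. In both groups the optimal error still decays polynomially in the number of rounds. Neither covers the situation of [1], where the matrix has a kernel and only sparsity makes the gradient recoverable.

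[^1]: The proof in [1] omits the term $\frac{\eta Q}{d}\Phi^\top w(t)$ of its Lemma 1 from the recursion for $x(t)-e(t)$. Nothing below relies on that theorem.

**Our Contributions.** We determine the optimal dependence on the number of rounds for exactly sparse stochastic gradients and Gaussian channel noise.

- For every fixed matrix with a nontrivial kernel, every server needs $\exp(\Omega(1/\epsilon^2))$ rounds to reach small error $\epsilon$ in the worst case (Theorem 1). So sparsity of the stochastic gradient cannot replace the condition of [1] in any polynomial-rate guarantee, for any algorithm.
- The obstruction survives random and adaptive matrices of total rank at most $d/2$ (Theorem 2). For the gradient norm and a fixed matrix, it also occurs on a single instance for infinitely many $T$, up to a factor $(\log\log T)^2$ (Theorem 3).
- If any $2K$ columns are linearly independent, the logarithmic rate is attainable (Theorem 4). For $K=1$ and incoherent matrices, the asymptotic bounds also match in the dimensions and the noise level, provided the noise level is at most the bound on the gradient noise.

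Our techniques come from nonparametric statistics. Moment matching with Hermite expansions is due to Lepski, Nemirovski and Spokoiny [10] and Cai and Low [11], who used it for nonsmooth functionals. Logarithmic rates and deconvolution kernels are classical for density estimation under Gaussian noise [12, 13]. Our target, however, is a *mean*, which averaging estimates at the parametric rate when there is no compression. The new point is that compression hides part of the first moment, and sparsity reveals that part only through higher moments. The closest results in compressed sensing concern the risk [8] and the bias and variance [9] of estimating one sparse vector. They do not treat the mean of many different sparse vectors.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\Sigma_K$ is the set of vectors in $\mathbb R^d$ with at most $K$ nonzero entries. The columns of $\Phi$ are $\phi_1,\dots,\phi_d$, and $\Phi^\dagger$ is its pseudoinverse. We write $\operatorname{sinc}r=\sin(r)/r$. The letters $c,C$ denote positive absolute constants.

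## 2 Problem Setup

A server and $n$ devices minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. In round $t$ the server broadcasts a point $x(t)$, and device $i$ computes a stochastic gradient $g_i(t)$ and transmits $\Phi g_i(t)$. The server receives

$$
\tilde y(t)=\Phi g(t)+w(t),\qquad g(t)=\frac1n\sum_{i=1}^n g_i(t),\qquad w(t)\sim\mathcal N(0,W^2I_Q).
$$

Here $\Phi\in\mathbb R^{Q\times d}$ with $Q<d$, and $W>0$. We normalize $\Phi$ so that $\|\phi_j\|\le1$ for all $j$. The noise is independent across rounds and independent of the gradients; this is the noise model used in the synthetic experiments of [1]. Given the past, $g(t)$ is drawn from a distribution that depends only on $x(t)$ and has mean $\nabla f(x(t))$.

An *algorithm* is any measurable, possibly randomized rule that chooses the points $x(t)$ and returns a point $\hat x$ after $T$ rounds. It knows $\Phi$, $W$ and the parameters of the problem class, and it has unlimited memory and computation. This includes Algorithm 1 of [1], with any decoder and step size.

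Only the aggregate $g(t)$ matters, so we describe an instance by $f$ and the law of $g(t)$. Any such instance can be realized with $n$ devices by giving the objective $nf$ to one device and zero to the others.

## 3 Hard Instances and a Matching Algorithm

One observation motivates both bounds. Suppose a decoder $\psi$ of moderate growth satisfied $\mathbb E\,\psi(\Phi g+w)=g$ for all $1$-sparse $g$. The map $y\mapsto\mathbb E\,\psi(y+w)$ is smooth, and its Jacobian $J$ at the origin would satisfy $J\Phi=I_d$. This is impossible for $Q<d$. Some bias is therefore unavoidable, and the question is how fast it can be reduced with $T$ samples.

### 3.1 Preliminaries on the Sensing Matrix

Our bounds depend on $\Phi$ mainly through

$$
\omega=\max_{v\in\ker\Phi\setminus\{0\}}\frac{\|v\|}{\|v\|_1},\qquad
\alpha=\min_{u\in\Sigma_{2K}\setminus\{0\}}\frac{\|\Phi u\|}{\|u\|}.
$$

Both are at most $1$. The Garnaev–Gluskin theorem [14] gives, for every $\Phi$,

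$$
\omega\ge c\min\Big\{1,\sqrt{\ln(ed/Q)/Q}\Big\},
$$

and some matrices attain this order. We have $\alpha>0$ exactly when any $2K$ columns are independent. The $(2K,\delta)$-restricted isometry property gives $\alpha\ge\sqrt{1-\delta}$.

When $\alpha>0$, let $D(y)$ minimize $\|y-\Phi z\|$ over $z\in\Sigma_K$, with ties broken by a fixed ordering of the supports. Since $\Phi D(y)$ is an orthogonal projection of $y$, we have $\|D(y)\|\le\|y\|/\alpha$. For $g\in\Sigma_K$ we have $\|\Phi(D(\Phi g+z)-g)\|\le2\|z\|$, and hence

$$
\|D(\Phi g+z)-g\|_1\le 2\sqrt{2K}\,\|z\|/\alpha. \tag{1}
$$

### 3.2 Details of the Construction

**Stochastic gradients.** The next lemma gives sparse random vectors whose noisy measurements reveal almost nothing about the mean $u$ beyond $\Phi u$. It is proved in Appendix A.

**Lemma 1.** *Let $\pi$ be a probability vector on $\{1,\dots,d\}$, let $N\ge2$ be an integer, and let $0<\tau\le W/3$. Put*

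$$
\rho=K\tau/\sqrt N,\qquad \mathcal B=\{u\in\mathbb R^d:\ |u_j|\le\rho\pi_j\text{ for all }j\}.
$$

*There are distributions $P_u$ on $\Sigma_K$, indexed by $u\in\mathcal B$, with the following properties.*

1. *If $g\sim P_u$, then $\mathbb Eg=u$ and $\mathbb E\|g-u\|^2\le K\tau^2$.*
2. *Let $\Phi$ be any matrix with columns of norm at most $1$, and let $u,u'\in\mathcal B$ satisfy $\Phi u=\Phi u'$. The laws of $\Phi g+w$ under $P_u$ and $P_{u'}$ differ by at most $Ke^{-N/2}$ in total variation.*

**Objectives.** Let $\operatorname{clip}(s,b)$ be the projection of $s$ onto $[-b,b]$. For $\ell>0$ and $v\in\frac12\mathcal B$, define

$$
f_v(x)=h(x)-\langle v,x\rangle,\qquad h(x)=\sum_{j=1}^d\int_0^{x_j}\operatorname{clip}(\ell s,\rho\pi_j/2)\,ds. \tag{2}
$$

The function $f_v$ is convex and $\ell$-smooth, and $v/\ell$ is a minimizer. Its gradient always lies in $\mathcal B$, so a query at $x$ can be answered with a sample from $P_{\nabla f_v(x)}$. Smoothness gives

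$$
f_v(x)-f_v^*\ge\|\nabla f_v(x)\|^2/(2\ell). \tag{3}
$$

**The algorithm.** Fix a map $\psi:\mathbb R^Q\to\mathbb R^d$, to be chosen in Appendix D, and let $B=\lfloor\sqrt T\rfloor$.

> **Algorithm 1.** Set $x_1=0$. For $k=1,\dots,B$:
>
> 1. Query $x_k$ for $B$ rounds. Let $\bar y$ and $\bar\psi$ be the averages of $\tilde y(t)$ and $\psi(\tilde y(t))$ over these rounds.
> 2. Let $\hat u_k$ minimize $\|z-\bar\psi\|_1$ subject to $\Phi z=\Phi\Phi^\dagger\bar y$.
> 3. Set $x_{k+1}=x_k-\hat u_k/L$. In the convex case, project this point onto the ball of radius $R$ about the origin.
>
> In the convex case, return the average of $x_2,\dots,x_{B+1}$. Otherwise return a uniformly random one of $x_1,\dots,x_B$.

The constants $L$ and $R$ are defined below. Step 2 moves the bias of $\psi$ into $\ker\Phi$, where its Euclidean norm is at most $\omega$ times its $\ell_1$-norm.

### 3.3 Theoretical Analysis

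Fix $L,R,G>0$ and an integer $1\le K\le d$.

**Assumption 1.** The objective $f$ is $L$-smooth, and $f(0)-f^*\le LR^2/2$, where $f^*=\inf f$.

**Assumption 2.** At every query point $x$, the stochastic gradient satisfies $\mathbb E\|g-\nabla f(x)\|^2\le G^2$.

**Assumption 3.** At every query point, $g\in\Sigma_K$ almost surely.

Let $\mathcal F$ be the class of instances satisfying these assumptions. Let $\mathcal F_{\rm cvx}$ be the subclass in which $f$ is convex and has a minimizer of norm at most $R$. Define

$$
\mathcal E_T^{\rm grad}=\inf_{\rm alg}\sup_{\mathcal F}\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2},\qquad
\mathcal E_T^{\rm val}=\inf_{\rm alg}\sup_{\mathcal F_{\rm cvx}}\frac{\mathbb E f(\hat x)-f^*}{R}.
$$

Every statement about $\mathcal E_T$ applies to both quantities. Put

$$
\rho_T=\frac{K\min\{W,\,G/\sqrt K\}}{\sqrt{\ln(4KT)}}.
$$

**Theorem 1.** *For every $\Phi$ as in Section 2 and every $T\ge1$,*

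$$
\mathcal E_T\ge\frac1{64}\min\{LR,\ \omega\rho_T\}.
$$

*The bound is witnessed by two instances in $\mathcal F_{\rm cvx}$.*

For example, if $G\ge\sqrt K\,W$ and $\epsilon<LR/64$, then $\mathcal E_T\le\epsilon$ requires

$$
T\ge\frac1{4K}\exp\!\Big(\frac{\omega^2K^2W^2}{4096\,\epsilon^2}\Big).
$$

The instances of Theorem 1 depend on $\Phi$ and on $T$. The next two theorems remove each dependence in turn.

**Theorem 2.** *Let the server choose a matrix $\Phi(t)$ with columns of norm at most $1$ in each round, randomly and adaptively, after the instance has been fixed. Suppose that on every run the rows of $\Phi(1),\dots,\Phi(T)$ span a space of dimension at most $m$, where $1\le m\le d/2$. In this model,*

$$
\mathcal E_T\ge c\min\{LR,\ \rho_T/\sqrt m\}.
$$

**Theorem 3.** *Fix $\Phi,K,W,G,L,R$. There is $c'>0$ such that, for every sequence of algorithms with outputs $\hat x_T$ after $T$ rounds, a single instance in $\mathcal F_{\rm cvx}$ satisfies*

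$$
\mathbb P\Big(\|\nabla f(\hat x_T)\|\ge\frac{c'}{\sqrt{\ln T}\,(\ln\ln T)^2}\Big)\ge\frac13
\quad\text{for infinitely many }T.
$$

Algorithm 1 provides the converse.

**Theorem 4.** *Let $\Phi$ be fixed and suppose $\alpha>0$.*

**(a)** *We have*
$$\limsup_{T\to\infty}\sqrt{\ln T}\,\mathcal E_T\le160\,\omega W\,Q\sqrt K/\alpha.$$

**(b)** *Suppose $K=1$ and the columns have unit norm. Let $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$, and let $q\ge1$ be an integer with $(d-1)\mu^{2q+1}<1$. Then*
$$\limsup_{T\to\infty}\sqrt{\ln T}\,\mathcal E_T\le32\,q^{3/2}\,\omega W.$$

**(c)** *For every $T\ge1$,*
$$\mathcal E_T\le\frac{23\,\omega KW\sqrt{\ln(2d)}}{\alpha^2}+\frac{C\,(LR+G+W)\,d\,(\alpha^{-1}+\|\Phi^\dagger\|)}{T^{1/4}}.$$

Theorem 1 is proved in Appendix B, Theorems 2 and 3 in Appendix C, and Theorem 4 in Appendix D.

**Remark 1.** Theorems 1 and 4(a) give $\mathcal E_T=\Theta(1/\sqrt{\ln T})$ whenever $\alpha>0$ and $W>0$. At $W=0$, the decoder $D$ recovers $g(t)$ exactly, and SGD gives $\mathcal E_T^{\rm val}=O(T^{-1/2})$. The rate therefore changes discontinuously at zero noise. For $K=1$, the hard instances attain the smallest possible value, $1/d$, of the sparsity measure $\|g\|_1^2/(d\|g\|^2)$ used in [1].

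**Remark 2.** The prefactor in Theorem 1 is also accurate in two regimes. Assume $G\ge\sqrt K\,W$.

- Suppose $K=1$, the columns have unit norm, and $\mu\le d^{-\gamma}$ for some $\gamma>0$. Part (b) with $q=\lceil1/(2\gamma)\rceil$ shows that $\mathcal E_T$ has order $\omega W/\sqrt{\ln T}$ for large $T$, with constants depending only on $\gamma$. By Hoeffding's inequality, this covers randomly subsampled Walsh–Hadamard matrices with $Q\ge d^{3\gamma}$, with high probability for large $d$.
- For general $K$, suppose $\alpha\ge1/2$ and $LR\ge\omega KW$. If $T\le d^{O(1)}$ is large enough for the first term of part (c) to dominate, then $\mathcal E_T$ equals $\omega KW$ up to a factor $O(\sqrt{\ln d})$ in either direction.

## 4 Conclusion

With a fixed sensing matrix, sparse stochastic gradients remain identifiable under Gaussian channel noise, but exploiting them takes exponentially many rounds in the worst case. A polynomial rate requires a change to the model, such as matrices of high total rank, nonlinear encoding at the devices, or sparsity of the mean gradient itself.

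For general $K$ we have not determined the constant in front of $1/\sqrt{\ln T}$. When $G\ge\sqrt K\,W$, our two bounds differ by a factor of order $Q/(\alpha\sqrt K)$. Algorithm 1 is meant to establish the rate, and we make no claim about its computational efficiency.

## Appendix A. Auxiliary Results

We first construct scalar distributions that differ in their first moment and in no other low-order moment.

**Lemma 2.** *For $N\ge2$ and $\tau>0$, there are probability measures $\nu_r$ on $[-\tau\sqrt N,\tau\sqrt N]$, indexed by $r\in[-1,1]$, such that*

$$
\int a\,d\nu_r=\frac{r\tau}{\sqrt N},\qquad\int a^2\,d\nu_r=\tau^2,
$$

*and $\int a^k\,d\nu_r$ does not depend on $r$ for $2\le k\le N$.*

*Proof.* For $1\le i\le2N$, put

$$
\theta_i=\frac{(2i-1)\pi}{2N},\qquad\lambda_i=\frac1{4N^2\sin^2(\theta_i/2)}.
$$

M. Riesz's interpolation formula [16, Ch. X, §3] states that every trigonometric polynomial $p$ of degree at most $N$ satisfies

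$$
p'(0)=N\sum_{i=1}^{2N}(-1)^{i+1}\lambda_i\,p(\theta_i).
$$

Taking $p(\theta)=\sin N\theta$ gives $\sum_i\lambda_i=1$. Let $a_i=\tau\sqrt N\sin\theta_i$. Taking $p(\theta)=\sin^k\theta$ gives

$$
\sum_i(-1)^{i+1}\lambda_ia_i^k=\frac{\tau}{\sqrt N}\,\mathbf 1_{\{k=1\}},\qquad0\le k\le N. \tag{4}
$$

The symmetry $\theta\mapsto2\pi-\theta$ gives $\sum_i\lambda_ia_i=0$. Also,

$$
\sum_i\lambda_ia_i^2=\frac{\tau^2}{N}\sum_i\cos^2(\theta_i/2)=\tau^2.
$$

Define $\nu_r=\sum_i\lambda_i\big(1+(-1)^{i+1}r\big)\delta_{a_i}$. Its weights are nonnegative, and all the claims follow from (4). ∎

*Proof of Lemma 1.* Draw an index $j\sim\pi$, then draw $a\sim\nu_{r_j}$ with $r_j=u_j/(\rho\pi_j)$, and put $\zeta=ae_j$. By Lemma 2, $\mathbb E\zeta=u/K$ and $\mathbb E\|\zeta\|^2=\tau^2$. Let $P_u$ be the law of the sum of $K$ independent copies of $\zeta$. This proves property 1.

For property 2, let $\Gamma=\mathcal N(0,W^2I)$. The density of $a\phi+w$ with respect to $\Gamma$ has the Hermite expansion

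$$
\exp\Big(\frac{a\langle\phi,y\rangle}{W^2}-\frac{a^2\|\phi\|^2}{2W^2}\Big)=\sum_{k\ge0}a^kH_{k,\phi}(y).
$$

For fixed $\phi$, the functions $H_{k,\phi}$ are orthogonal in $L^2(\Gamma)$, with squared norms $\|\phi\|^{2k}/(W^{2k}k!)$. Moreover, $H_{0,\phi}=1$ and $H_{1,\phi}(y)=\langle\phi,y\rangle/W^2$.

If $\|\phi\|\le1$ and $|a|\le\tau\sqrt N$, the part of the series with $k>N$ has squared norm at most

$$
\sum_{k>N}\frac{(N/9)^k}{k!}\le\sum_{k>N}(e/9)^k\le e^{-N}.
$$

Now average over $(j,a)$, and write $m_k$ for the common $k$th moment of the measures $\nu_r$. The density of $\Phi\zeta+w$ with respect to $\Gamma$ is

$$
1+\frac{\langle\Phi u,y\rangle}{KW^2}+\sum_{k=2}^Nm_k\sum_j\pi_jH_{k,\phi_j}(y)+\Delta_u(y),
$$

where $\|\Delta_u\|_{L^2(\Gamma)}\le e^{-N/2}$ by Minkowski's inequality. Apart from $\Delta_u$, this expression depends on $u$ only through $\Phi u$. So if $\Phi u=\Phi u'$, the two laws of $\Phi\zeta+w$ differ by at most $e^{-N/2}$ in total variation.

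Finally, in $\Phi\zeta_1+\dots+\Phi\zeta_K+w$, replace the summands for $u$ by those for $u'$ one at a time. Adding an independent vector cannot increase total variation, so each replacement costs at most $e^{-N/2}$. ∎

For $n=K$, these gradients can also be produced by $K$ identical devices, each reporting an independent $1$-sparse vector $K\zeta$.

## Appendix B. Proof of Theorem 1

Choose

$$
\tau=\min\{W/3,\ G/\sqrt K\},\qquad N=\lceil2\ln(4KT)\rceil\le3\ln(4KT).
$$

Then

$$
K\tau^2\le G^2,\qquad KTe^{-N/2}\le\tfrac14,\qquad\rho=K\tau/\sqrt N\ge\rho_T/6. \tag{5}
$$

Take $\bar v\in\ker\Phi$ with $\|\bar v\|_1=1$ and $\|\bar v\|=\omega$, and set

$$
\pi_j=|\bar v_j|,\qquad\epsilon=\min\{LR,\ \omega\rho/2\},\qquad v=\epsilon\bar v/\omega,\qquad\ell=\epsilon/R.
$$

Then $\pm v\in\frac12\mathcal B$, $\ell\le L$ and $\|v/\ell\|=R$. The objectives $f_v$ and $f_{-v}$ of (2), with the stochastic gradients of Lemma 1, therefore belong to $\mathcal F_{\rm cvx}$.

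At every point $x$, the two gradients differ by $2v\in\ker\Phi$. Given the same history, the two laws of the next observation thus differ by at most $Ke^{-N/2}$. Coupling the runs round by round and using (5), the two laws of $\hat x$ differ by at most $1/4$.

The sets $\{x:\|\nabla f_v(x)\|<\epsilon\}$ and $\{x:\|\nabla f_{-v}(x)\|<\epsilon\}$ are disjoint, because $\|2v\|=2\epsilon$. Hence one of the two instances satisfies

$$
\mathbb P\big(\|\nabla f(\hat x)\|\ge\epsilon\big)\ge\tfrac38.
$$

This gives $\mathcal E_T^{\rm grad}\ge\sqrt{3/8}\,\epsilon$. By (3), it also gives

$$
\mathcal E_T^{\rm val}\ge\frac38\cdot\frac{\epsilon^2}{2\ell R}=\frac{3\epsilon}{16}.
$$

Since $\epsilon\ge\frac1{12}\min\{LR,\omega\rho_T\}$, the theorem follows. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Adaptive matrices.** Keep $\tau,N,\rho$ from Appendix B. Let $\pi$ be uniform on the first $2m$ coordinates, which we identify with $\mathbb R^{2m}$. Let $U$ be uniform on $[-1,1]^{2m}$, and put

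$$
\epsilon=\min\Big\{LR,\ \frac{\rho}{2\sqrt{2m}}\Big\},\qquad v=\frac{\epsilon U}{\sqrt{2m}},\qquad\ell=\frac\epsilon R.
$$

Then $v\in\frac12\mathcal B$ and $\|v\|\le\epsilon$, so every resulting instance $f_v$ is in $\mathcal F_{\rm cvx}$.

Consider a modified experiment. In round $t$, let $v'(t)$ be the point of least norm in $\frac12\mathcal B$ with $\Phi(t)v'(t)=\Phi(t)v$, and draw the gradient from $P_{\nabla h(x(t))-v'(t)}$. By Lemma 1 and (5), this changes the law of $\hat x$ by at most $1/4$ for each $v$.

The modified experiment accesses $U$ only through at most $m$ adaptively chosen linear functionals. It produces the estimate $\hat U=\sqrt{2m}\,\nabla h(\hat x)/\epsilon$, and

$$
\|\nabla f_v(\hat x)\|=\frac{\epsilon\,\|\hat U-U\|}{\sqrt{2m}}.
$$

We bound the accuracy of $\hat U$ by comparison with a Gaussian prior, in the spirit of [15]. Extend the procedure to all $U\in\mathbb R^{2m}$ by setting $v'(t)=0$ when no feasible point exists. Fix its internal randomness, and add measurements so that exactly $m$ independent functionals are used.

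If $U$ is standard Gaussian, then given these measurements it is a standard Gaussian on an $m$-dimensional affine subspace. An $m$-dimensional ball of radius $\delta\sqrt m$ has volume at most $(2\pi e)^{m/2}\delta^m$. Therefore

$$
\mathbb P\big(\|\hat U-U\|\le\delta\sqrt m\big)\le(\sqrt e\,\delta)^m.
$$

The uniform density on $[-1,1]^{2m}$ is at most $(\pi e/2)^m$ times the Gaussian density. Under the uniform prior with $\delta=1/30$, the same probability is thus at most $(\pi e^{3/2}/60)^m\le1/4$.

Returning to the original experiment, some $v$ satisfies

$$
\mathbb P\Big(\|\nabla f_v(\hat x)\|\ge\frac{\epsilon}{30\sqrt2}\Big)\ge\frac12.
$$

Together with (3) and (5), this proves Theorem 2. ∎

**A single instance.** Keep $\bar v$ and $\pi$ from Appendix B, and let $\tau=\min\{W/3,G/\sqrt{2K}\}$. Set

$$
N_i=2^i,\qquad\rho^{(i)}=K\tau/\sqrt{N_i},\qquad T_i=\lfloor e^{N_i/2}/(4K)\rfloor.
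$$

We use all indices $i\ge i_0$, where $i_0$ is large enough that $N_i\ge K$ and $T_i\ge3$. Let $p_i$ be probabilities proportional to $i^{-2}$ on these indices. Put $\bar\rho=\sum_ip_i\rho^{(i)}$ and $\lambda=\min\{1,2LR/\bar\rho\}$.

For a sequence of signs $s=(s_i)$, take the objective (2) with $\rho=\bar\rho$, $\ell=L$ and

$$
v_s=\frac\lambda2\sum_is_ip_i\rho^{(i)}\,\bar v.
$$

To answer a query $x$, draw $i$ with probability $p_i$. Then use Lemma 1 with $N=N_i$ and mean

$$
u_i(x)=\frac{\rho^{(i)}}{\bar\rho}\nabla h(x)-\frac\lambda2s_i\rho^{(i)}\bar v.
$$

This vector lies in the box of Lemma 1, and $\sum_ip_iu_i(x)=\nabla f_{v_s}(x)$. Given $i$, the second moment of the sample is at most $K\tau^2+(\rho^{(i)})^2\le2K\tau^2\le G^2$. Also $\|v_s\|\le LR$. So every such instance is in $\mathcal F_{\rm cvx}$.

Flipping $s_i$ changes only $u_i$, and changes it by a vector in $\ker\Phi$. The law of $\hat x_{T_i}$ therefore changes by at most $1/4$, while the gradient changes everywhere by a vector of norm $\lambda p_i\rho^{(i)}\omega$. As in Appendix B, the quantity

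$$
q_i(s)=\mathbb P\big(\|\nabla f_{v_s}(\hat x_{T_i})\|\ge\lambda p_i\rho^{(i)}\omega/2\big)
$$

has average at least $3/8$ over independent uniform signs. By the reverse Fatou lemma, some $s$ has $\limsup_iq_i(s)\ge3/8$. Finally, $p_i\rho^{(i)}$ has order $(\ln T_i)^{-1/2}(\ln\ln T_i)^{-2}$. This proves Theorem 3. ∎

## Appendix D. Proof of Theorem 4

We first reduce optimization to the design of $\psi$, using standard inequalities for inexact gradient descent.

**Lemma 3.** *Let $\beta\ge0$ and $V\ge1$. Suppose that for every $g\in\Sigma_K$, with $y=\Phi g+w$,*

$$
\|\mathbb E\psi(y)-g\|_1\le\beta,\qquad\mathbb E\big[\|\psi(y)\|^2+\|\Phi^\dagger y\|^2\big]\le V(W^2+\|g\|^2).
$$

*Then*

$$
\mathcal E_T\le4\omega\beta+C(LR+G+W)\sqrt{dV}\,T^{-1/4}.
$$

*Proof.* Put $\kappa=13dV/B$. If $\kappa>1/4$, returning $0$ gives $\mathcal E_T\le LR$, which suffices. Otherwise, run Algorithm 1.

Condition on $x_k$. Write $u_k=\nabla f(x_k)$ and $z=\Phi^\dagger(\bar y-\Phi u_k)$. The point $u_k+z$ is feasible in Step 2, so $\hat u_k-u_k-z\in\ker\Phi$ and

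$$
\|\hat u_k-u_k-z\|\le\omega\|\hat u_k-u_k-z\|_1\le2\omega\|u_k+z-\bar\psi\|_1.
$$

Since $\|\mathbb E\bar\psi-u_k\|_1\le\beta$ and $\omega\le1$, we obtain

$$
\|\hat u_k-u_k\|\le2\omega\beta+\xi_k,\qquad\xi_k=2\sqrt d\,\|\bar\psi-\mathbb E\bar\psi\|+3\sqrt d\,\|z\|.
$$

The $B$ samples in the batch are independent, so

$$
\mathbb E[\xi_k^2\mid x_k]\le\kappa\big(W^2+G^2+\|u_k\|^2\big). \tag{6}
$$

**Convex case.** Smoothness, convexity and the projection inequality give

$$
f(x_{k+1})-f^*\le\frac L2\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\big)+2R\|\hat u_k-u_k\|.
$$

On the ball, $\|u_k\|\le2LR$. Averaging over $k$ and using (6) yields

$$
\mathcal E_T^{\rm val}\le\frac{LR}{2B}+4\omega\beta+2\sqrt{\kappa(W^2+G^2+4L^2R^2)}.
$$

**Nonconvex case.** Smoothness gives

$$
f(x_{k+1})\le f(x_k)-\frac{\|u_k\|^2}{2L}+\frac{\|\hat u_k-u_k\|^2}{2L}.
$$

Summing over $k$ and using (6) yields

$$
\frac{1-2\kappa}B\sum_{k=1}^B\mathbb E\|u_k\|^2\le\frac{L^2R^2}B+8\omega^2\beta^2+2\kappa(W^2+G^2).
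$$

In both cases the claim follows from $1/B\le\kappa\le1/4$ and $B\ge\sqrt T/2$. ∎

Call a measurable map $F:\mathbb R^Q\to\mathbb R^d$ a *band-limited decoder with error $b$* if:

- $\|F(y)\|=O(1+\|y\|)$;
- the distributional Fourier transform of $F$ is supported in the closed unit ball;
- $\|F(\Phi g)-g\|_1\le b$ for all $g\in\Sigma_K$.

Gaussian noise can be removed from such a decoder exactly, at a cost in variance.

**Lemma 4.** *If a band-limited decoder with error $b$ exists, then $\limsup_{T\to\infty}\sqrt{\ln T}\,\mathcal E_T\le16\,\omega bW$.*

*Proof.* Fix a smooth, real, even function $\chi$ that equals $1$ near the closed unit ball and is supported in the ball of radius $\sqrt2$. For $s\ge1$, define a deconvolution kernel $k_s$, as in [13], by

$$
\widehat{k_s}(\xi)=\chi(\xi)\,e^{s^2\|\xi\|^2/2}.
$$

All derivatives of $\widehat{k_s}$ of order at most $Q+2$ are $O(e^{2s^2})$, with constants independent of $s$. Hence $|k_s(z)|=O\big(e^{2s^2}(1+\|z\|)^{-Q-2}\big)$, and

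$$
\int(1+\|z\|)\,|k_s(z)|\,dz=O(e^{2s^2}). \tag{7}
$$

Let $\Lambda=s/W$ and $\psi(y)=\Lambda^{-1}(F*k_s)(\Lambda y)$. The vector $\Lambda w$ has law $\mathcal N(0,s^2I)$, and the convolution of its density with $k_s$ has Fourier transform $\chi$. Since $\chi\widehat F=\widehat F$, we get

$$
\mathbb E\,\psi(\Phi g+w)=\Lambda^{-1}F(\Phi\Lambda g).
$$

As $\Lambda g\in\Sigma_K$, the first condition of Lemma 3 holds with $\beta=b/\Lambda=bW/s$. By (7), $\|\psi(y)\|=O\big(e^{2s^2}(W+\|y\|)\big)$, so the second holds with $V=O(e^{4s^2})$.

Take $s=\frac14\sqrt{\ln T}$. Then $V=O(T^{1/4})$, and Lemma 3 gives

$$
\mathcal E_T\le\frac{16\,\omega bW}{\sqrt{\ln T}}+O(T^{-1/8}).\qquad∎
$$

**Part (a).** The probability density $\frac3{8\pi}\operatorname{sinc}^4(z/4)$ on $\mathbb R$ has variance $12$, and its Fourier transform is supported in $[-1,1]$. Let $Z_1,\dots,Z_Q$ be independent with this density, and put $Z=\sqrt Q\,(Z_1,\dots,Z_Q)$. The characteristic function of $Z$ is supported in $[-Q^{-1/2},Q^{-1/2}]^Q$, which lies in the unit ball. Also $\mathbb E\|Z\|\le\sqrt{12}\,Q$.

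Define $F(y)=\mathbb E\,D(y+Z)$. This map has linear growth. It is a convolution with the density of $Z$, so its Fourier transform is supported in the unit ball. By (1), its error is at most

$$
2\sqrt{2K}\cdot\sqrt{12}\,Q/\alpha\le10\,Q\sqrt K/\alpha.
$$

Lemma 4 proves part (a).

**Part (b).** The matrix $M$ with entries $M_{ij}=\langle\phi_i,\phi_j\rangle^{2q+1}$ is strictly diagonally dominant, and hence invertible. Let

$$
S(r)=\big(1-\operatorname{sinc}^2(r/2q)\big)^q.
$$

This is an even entire function vanishing to order $2q$ at zero, so $S(r)=r^{2q}E(r^2)$ for an entire function $E$. Define

$$
F(y)=E(y^\top y)\,M^{-1}\big((\phi_j^\top y)^{2q+1}\big)_{j=1}^d.
$$

For real $r$ we have $0\le S(r)\le1$, so $\|F(y)\|=O(\|y\|)$ on $\mathbb R^Q$.

For complex $r$ we have $|S(r)|\le2^qe^{|\operatorname{Im}r|}$, and therefore $|E(r^2)|=O(e^{|\operatorname{Im}r|})$. If $y\in\mathbb C^Q$ and $r^2=y^\top y$, then

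$$
2(\operatorname{Im}r)^2=|r^2|-\operatorname{Re}r^2\le2\|\operatorname{Im}y\|^2.
$$

Thus $F$ is entire and $\|F(y)\|=O\big((1+\|y\|)^{2q+1}e^{\|\operatorname{Im}y\|}\big)$. By the Paley–Wiener–Schwartz theorem [17, Theorem 7.3.1], this bound implies that its Fourier transform is supported in the closed unit ball.

Finally, $F(a\phi_i)=aS(a)e_i$ for real $a$, and

$$
|a|\,(1-S(a))\le|a|\min\{1,\ 4q^3/a^2\}\le2q^{3/2}.
$$

So $F$ has error at most $2q^{3/2}$, and Lemma 4 proves part (b).

**Part (c).** Take $\psi=D$, and put $\delta=D(\Phi g+w)-g\in\Sigma_{2K}$. The optimality of $D$ gives

$$
\frac{\alpha^2}{2K}\|\delta\|_1^2\le\|\Phi\delta\|^2\le2\langle w,\Phi\delta\rangle\le2\|\Phi^\top w\|_\infty\|\delta\|_1.
$$

Since $\mathbb E\|\Phi^\top w\|_\infty\le W\sqrt{2\ln(2d)}$, we may take $\beta=4KW\sqrt{2\ln(2d)}/\alpha^2$.

Moreover, $\mathbb E\|\Phi g+w\|^2\le d(\|g\|^2+W^2)$, so we may take $V=d(\alpha^{-2}+\|\Phi^\dagger\|^2)$. Lemma 3 proves part (c). ∎
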